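# Computing Riemannian $L^1$ Center of Mass on Convex Balls: The Sharp Radius for Convergence of the Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the steepest descent method for the $L^1$ center of mass on a complete $C^\infty$ manifold $M$ of sectional curvature at most $1$, with finitely many data points in a ball of radius $\rho<\frac12\min\{\operatorname{inj}M,\pi\}$. Put $\rho_*=\arctan\sqrt{46+13\sqrt{13}}\approx 84.08^\circ$. If $\rho\le\rho_*$, or if $M$ is a surface, every run that starts below the best value at a data point and stays in the ball converges to a critical point. This holds although the Kurdyka–Łojasiewicz property can fail as soon as $\rho>\pi/4$. The radius $\rho_*$ is sharp in every dimension at least three. For each larger radius we construct a nearly round sphere on which the centers of mass form a disc and, from an open set of starting points, the iterates accumulate on its whole boundary circle.

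## 1 Introduction

Given points $a_i$ of a Riemannian manifold $M$ and weights $w_i>0$ with sum one, a Riemannian $L^p$ center of mass is a global minimizer of the finite sum

$$f_p(x):=\frac1p\sum_i w_i\,d^p(x,a_i),\qquad 1\le p<\infty .$$

The case $p=2$ was studied by Grove and Karcher [1], and $p=1$ gives the geometric median. Bento et al. [2] proved that on Hadamard manifolds the steepest descent method converges to the $L^1$ center of non-collinear data. They keep the iterates away from the data by choosing a starting point with

$$f_p(x^0)<\min_i f_p(a_i). \tag{1}$$

They also state that their results carry over to convex balls, whatever the sign of the curvature [2, Remark 2.2 and Sect. 5]. We determine how large such a ball can be if the iterates are to converge.

Normalize the curvature to be at most $1$, and consider balls of radius $\rho<\frac12\min\{\operatorname{inj}M,\pi\}$. Afsari [3] proved that the center is unique for $p\ge2$, and also for $1\le p<2$ when $\rho<\pi/4$ (with non-collinear data if $p=1$). Yang [4] proved convergence of a subgradient method for $p=1$ and $\rho<\pi/4$. Afsari et al. [5] studied constant stepsizes for $p\ge2$. Wang et al. [6] treated Armijo and constant stepsizes for all $p\ge1$ in the uniqueness ranges, using convexity or quasi-convexity near a cluster point. For $p<2$, we know of no result beyond $\pi/4$ that gives convergence of the iterates for all data and all smooth metrics.

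The proof in [2] uses the Kurdyka–Łojasiewicz inequality, which is automatic for analytic functions [7,8]. For general smooth functions, gradient trajectories can spiral forever [8–10]. However, $f_1$ is a sum of distance functions subject to a curvature bound, and this constraint excludes spiraling far beyond $\pi/4$. Put

$$\rho_*:=\arctan\sqrt{46+13\sqrt{13}}\approx1.4674 .$$

We prove the following for $C^\infty$ metrics.

- If $\rho\le\rho_*$ or $\dim M=2$, then for every $p\ge1$ each run that satisfies (1) and stays in the closed ball converges to a critical point (Theorem 3.1). We do not claim that the limit is a global minimizer.
- If $\rho>\rho_*$ and the dimension is at least three, this statement is false for $p=1$, even for runs whose values tend to the global minimum (Theorem 4.1).
- The Kurdyka–Łojasiewicz property of $f_1$ can fail for every $\rho>\pi/4$ (Proposition 4.4).

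Thus the $L^1$ convergence theorem of [2] does not extend to all convex balls.

Three ideas come from earlier work. That a one-dimensional Hessian kernel forces convergence is due to Hale and Raugel [11]; see also [12]. Our spiral is a variant of those in [8–10]. Rotationally symmetric measures with degenerate Hessian appear, for $p=2$, in Eltzner and Huckemann [13]. The new ingredients are the sharp inequality that produces $\rho_*$, its extremal configuration, and the realization of the spiral by distance functions.

Section 2 fixes notation and recalls the method. Section 3 proves convergence, and Section 4 constructs the examples.

## 2 Preliminaries

Throughout, $M$ is a complete $C^\infty$ Riemannian manifold of dimension $N\ge2$ with sectional curvature at most $1$. An open ball $B=B(o,\rho)$ is *admissible* if $\rho<\frac12\min\{\operatorname{inj}M,\pi\}$. Its closure is strongly convex. For this and the comparison results below, see [14] and [3].

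Let $x\in\bar B$, $a\in B\setminus\{x\}$, $r=d(x,a)$ and $u=r^{-1}\exp_x^{-1}a$. Then $d(\cdot,a)$ is smooth near $x$, and at $x$

$$\operatorname{grad}d(\cdot,a)=-u,\qquad \operatorname{Hess}d(\cdot,a)\succeq\cot r\,(I-u\otimes u). \tag{2}$$

Write $\exp_x^{-1}o=se$ with $s\ge0$ and $\|e\|=1$. Hinge comparison gives

$$\cos\rho<\cos d(o,a)\le\cos s\cos r+\sin s\sin r\,\langle u,e\rangle .$$

Both comparisons are equalities on the unit sphere. With $y=\cot r$, division by $\sin r$ yields

$$y\cos s+\langle u,e\rangle\sin s>\cos\rho\,\sqrt{1+y^2}. \tag{3}$$

If $x\in\partial B$, the hinge inequality gives $\langle u,e\rangle>0$. Hence, for data in $B$, the field $-\operatorname{grad}f_p$ points strictly inward along $\partial B$.

We also use two classical results.

- *Klingenberg's theorem* [14]. A compact simply connected manifold with curvature in $]1/4,1]$ has injectivity radius at least $\pi$.
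- *The splitting lemma* [15, Appendix C.6]. Suppose a smooth function $f$ has a critical point $\bar x$ whose Hessian is positive semidefinite with $k$-dimensional kernel. Then in some smooth chart $(v,z)\in\mathbb R^k\times\mathbb R^{N-k}$ centered at $\bar x$,

$$f=f(\bar x)+h_0(v)+|z|^2,\qquad h_0(v)=O(|v|^3). \tag{4}$$

The Kurdyka–Łojasiewicz property at $\bar x$ requires $\varphi'(f(x)-f(\bar x))\|\operatorname{grad}f(x)\|\ge1$, for a desingularizing function $\varphi$, at all nearby $x$ with $f(x)>f(\bar x)$. It fails if critical points with larger values accumulate at $\bar x$.

**Steepest Descent Method (SDM).** Given $x^0$, set $x^{k+1}=\exp_{x^k}(-t_k\operatorname{grad}f(x^k))$, with one of the two rules used in [2].

- (Armijo's rule) For a fixed $\alpha\in\,]0,1[$, $t_k$ is the largest $2^{-j}$, $j\in\mathbb N$, such that $f(x^{k+1})\le f(x^k)-\alpha t_k\|\operatorname{grad}f(x^k)\|^2$.
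- (Fixed stepsize rule) $t_k\in\,]\delta_1,2(1-\delta_2)/L[$, where $\delta_1,\delta_2>0$, $L\delta_1+\delta_2<1$, and $L$ is a Lipschitz constant of the gradient along the steps taken.

We call $\{x^k\}$ a *descent sequence with constant* $b>0$ if $f$ is differentiable at every $x^k$ and

$$d(x^k,x^{k+1})\le b\,\|\operatorname{grad}f(x^k)\|,\qquad f(x^k)-f(x^{k+1})\ge b^{-1}\|\operatorname{grad}f(x^k)\|^2. \tag{5}$$

If the values are bounded below, then the gradients and the step lengths tend to zero.

**Remark 2.1** If $f$ is smooth near a compact set $C$, all steps of SDM taken from points of $C$ satisfy (5) with one constant $b$. For Armijo's rule, Taylor's formula bounds $t_k\le 1$ from below uniformly on $C$. For the fixed rule, $t_k<2/L$ and the decrease is at least $\delta_1\delta_2\|\operatorname{grad}f(x^k)\|^2$.

## 3 Computing Riemannian $L^p$ Center of Mass on Convex Balls

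Put $T=\tan\rho_*$, $A_*=\sqrt{18+5\sqrt{13}}$ and $S_*=4+\sqrt{13}$. Then $T=(\sqrt{13}-2)A_*$, and direct calculation gives

$$A_*^2+S_*^2=1+T^2,\qquad 1+A_*(T-A_*)=3S_*,\qquad S_*(2A_*-T)=3A_*. \tag{6}$$

The following inequality is the source of $\rho_*$.

**Proposition 3.1** *In a Euclidean space, let $e$ be a unit vector and $P$ an orthogonal projection. Let $u$ be a random unit vector with $\mathbb Eu=0$, and let $y$ be an integrable random variable. Suppose that (3) holds almost surely with $\rho=\rho_*$ and a fixed $s\in[0,\pi/2[$. Then*

$$\mathbb E\big[y\,(2-\|Pu\|^2)\big]>0 .$$

*Proof* Put $t=\langle u,e\rangle$, $A=\cos s/\cos\rho_*$ and $S=\sin s/\cos\rho_*$, so that $A^2+S^2=1+T^2$. The hypothesis says that $(t,y)$ lies in the convex set

$$\Lambda=\{(t,y):\ |t|\le1,\ Ay+St>\sqrt{1+y^2}\}.$$

Taking expectations gives $\mathbb Ey>0$. If $S\le1$, then $y>0$ on $\Lambda$ and we are done. So let $S>1$, which means $0<A<T$, and define

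$$\ell=T-A,\qquad \beta=\ell/S,\qquad \kappa=(1+A\ell)/S .$$

We first show that $\kappa\le3$. By (6), the quartic

$$\Pi(A)=9(1+T^2-A^2)-\big(1+A(T-A)\big)^2$$

has a double root at $A_*\in\,]0,T[$. The quotient $\Pi(A)/(A-A_*)^2$ is a concave quadratic. It is positive at $0$ and at $T$, because $\Pi(0)=8+9T^2$ and $\Pi(T)=8$. Hence $\Pi\ge0$ on $[0,T]$, which gives $\kappa\le3$.

Next, $1+2A\ell+\ell^2=S^2$ implies $\kappa^2-1=\beta^2(A^2-1)$. Also $\kappa\ell-\beta=\beta^2AS$ and $\ell=\beta S$. Comparing coefficients, we obtain

$$(\kappa y+\ell t)^2-(y^2+2\beta yt+\beta^2)=\beta^2\big[(Ay+St)^2-1-y^2\big]. \tag{7}$$

On $\Lambda$ the right-hand side is positive and $y^2+2\beta yt+\beta^2\ge0$. So $\kappa y+\ell t$ does not vanish on the connected set $\Lambda$. It is positive at $(1,0)\in\Lambda$, and therefore

$$\kappa y+\ell t>\sqrt{y^2+2\beta yt+\beta^2}=\|yu+\beta e\|.$$

The vector $(I-2P)u$ has norm one. The Cauchy–Schwarz inequality now gives

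$$\kappa y+\ell t+\big\langle(I-2P)u,\ yu+\beta e\big\rangle>0 .$$

The terms linear in $u$ have mean zero, so $\mathbb E[y(\kappa+1-2\|Pu\|^2)]>0$. Adding $(3-\kappa)\mathbb Ey\ge0$ completes the proof. □

**Proposition 3.2** *Let the data lie in an admissible ball $B$ of radius $\rho$, and let $p\ge1$. Assume that $\rho\le\rho_*$, or $N=2$, or $p\ge2$. At every critical point $x\in\bar B$ of $f_p$ that is not a data point, the two smallest eigenvalues of $\operatorname{Hess}f_p(x)$ have positive sum.*

*Proof* Define $r_i,u_i,y_i$ as in Sect. 2, and put $m_i=w_ir_i^{p-1}$. Then $\sum m_iu_i=0$, so (3) gives $\sum m_iy_i>0$. By (2),

$$\operatorname{Hess}f_p(x)\succeq\sum_i m_i\Big[\frac{p-1}{r_i}\,u_i\otimes u_i+y_i(I-u_i\otimes u_i)\Big]. \tag{8}$$

The trace of the Hessian on a two-plane with projection $P$ is thus at least $\sum m_iy_i(2-\|Pu_i\|^2)$. If $\rho\le\rho_*$, this is positive by Proposition 3.1, with probabilities proportional to $m_i$. If $N=2$, it equals $\sum m_iy_i>0$.

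In the known case $p\ge2$, we have $(p-1)/r_i\ge y_i$, so the Hessian is at least $(\sum m_iy_i)I$. □

**Theorem 3.1** *Under the assumptions of Proposition 3.2, every descent sequence for $f_p$ with a cluster point in $\bar B$ converges. In particular, if SDM with either rule satisfies (1) and stays in $\bar B$, then it converges to a critical point of $f_p$.*

*Proof* Write $f=f_p$ and $f_\infty=\lim f(x^k)$. The sequence is bounded because $f$ is coercive, and its steps tend to zero. Its cluster set $\Omega$ is therefore compact and connected, and $f=f_\infty$ on $\Omega$.

Suppose that $\Omega$ is not a single point. Then it has no isolated points, so it contains some $\bar x\in\bar B$ that is not a data point. The points of $\Omega$ near $\bar x$ are critical, and hence $\operatorname{Hess}f(\bar x)$ is singular. By Proposition 3.2 it is positive semidefinite with a one-dimensional kernel. In the chart (4), $\Omega$ lies on the axis $z=0$.

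The set $\Omega$ contains a segment of this axis. Otherwise we could choose axis points outside $\Omega$ on both sides of $\bar x$. The part of $\Omega$ between them would be open and closed in $\Omega$, hence equal to $\Omega$. But a connected subset of a line that contains no segment is a point.

On this segment $h_0=0$, so $f-f_\infty=|z|^2$ near its midpoint $\hat x$. Thus $\|\operatorname{grad}f\|\ge c_1\sqrt{f-f_\infty}$ on some ball $B(\hat x,\eta)$, with $c_1>0$. Put $E_k=f(x^k)-f_\infty$. If $x^k\in B(\hat x,\eta)$ and $E_k>0$, then (5) gives

$$d(x^k,x^{k+1})\le\frac{b^2(E_k-E_{k+1})}{c_1\sqrt{E_k}}\le\frac{2b^2}{c_1}\big(\sqrt{E_k}-\sqrt{E_{k+1}}\big).$$

If $E_k=0$, the sequence is constant from index $k$ on.

Choose $k$ with $d(x^k,\hat x)+2b^2c_1^{-1}\sqrt{E_k}<\eta$. By induction, the rest of the sequence stays in $B(\hat x,\eta)$ and has finite length. It therefore converges, which is a contradiction.

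For SDM, apply Remark 2.1 to $C=\bar B\cap\{f\le f(x^0)\}$, which contains no data point. □

**Remark 3.1** The field $-\operatorname{grad}f_p$ is bounded on $\bar B$ away from the data points and points strictly inward on $\partial B$. So there is $\bar t>0$, depending on the ball and the data, such that steps with $t_k\le\bar t$ never leave $\bar B$. For the fixed rule with $L$ large enough, it thus suffices that $x^0\in\bar B$ satisfies (1).

## 4 Examples on Nearly Round Spheres

We first give a local model on which descent sequences spiral. We then realize it with distance functions, at a configuration where Proposition 3.1 is tight.

For $v\in\mathbb R^2$ with $|v|>1$, write $v=(1+1/\zeta)(\cos\theta,\sin\theta)$ and set

$$h(v)=e^{-\zeta^2}+e^{-\zeta}\sin^2(\zeta-\theta).$$

Set $h(v)=0$ for $|v|\le1$. Near the unit circle, each derivative of $h$ is bounded by a polynomial in $\zeta$ times $e^{-\zeta}$, so $h$ is $C^\infty$.

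**Proposition 4.1** *Suppose that $f=f_*+\sigma\,(h(v)+|z|^2)$, with $\sigma>0$, in a chart of a Riemannian manifold containing the disc $\mathbb D=\{|v|\le1,\ z=0\}$. For every $b>0$, each neighborhood of $\mathbb D$ contains a nonempty open set $U$ such that:*

(a) *every step satisfying (5) that starts in $U$ ends in $U$;*

(b) *every descent sequence in $U$ has $f(x^k)\to f_*$ and cluster set $\partial\mathbb D$.*

*Proof* After changing $b$, we may assume $f_*=0$ and $\sigma=1$. In the chart, let

$$W=\{|v|>1,\ f<\eta,\ f<e^{-2\zeta}\},$$

where $\eta>0$ is small. On $W$ we have $\zeta^2>\ln(1/\eta)$, $|z|<e^{-\zeta}$ and $\sin^2(\zeta-\theta)<e^{-\zeta}$. So $\zeta$ is large and $W$ is close to $\partial\mathbb D$. It follows that on $W$

$$|(\partial_\zeta+\partial_\theta)f|\ge\zeta e^{-\zeta^2},\qquad |\partial_\theta f|\ge\zeta e^{-\zeta}\sin^2(\zeta-\theta),\qquad |\nabla_zf|\ge\zeta|z|^2 .$$

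These coordinate fields have bounded length, while $\|\operatorname{grad}\zeta\|=O(\zeta^2)$. Hence, with positive constants independent of $\eta$,

$$c_1\zeta f\le\|\operatorname{grad}f\|\le c_2\zeta^2e^{-\zeta}\quad\text{on }W. \tag{9}$$

Let $U$ consist of the points with $|v|>1$ and $f<\eta$ that admit a determination of $\theta$ with

$$|\zeta-\theta|<\tfrac12,\qquad f<e^{-2\theta-2}.$$

This set is open and contained in $W$. It contains all points with $z=0$ and $\theta=\zeta$ large.

(a) Consider a step from $x\in U$ to $x'$. By (5) and (9), its length is $O(\zeta^2e^{-\zeta})$. So $x'$ lies in the chart with $|v'|>1$, and $|\zeta'-\zeta|=O(\zeta^4e^{-\zeta})$. For the nearest determination of the angle, $|\theta'-\theta|=O(d(x,x'))$. Thus $|\zeta'-\theta'|<1$ for small $\eta$. Again by (5) and (9), since $\zeta$ is large,

$$f(x)-f(x')\ge b^{-2}\|\operatorname{grad}f(x)\|\,d(x,x')\ge2f(x)\,|\theta'-\theta| .$$

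Therefore

$$f(x')\le f(x)\,e^{-2(\theta'-\theta)}<e^{-2\theta'-2}<e^{-2\zeta'} .$$

So $x'\in W$, and hence $\sin^2(\zeta'-\theta')<e^{-\zeta'}$. Together with $|\zeta'-\theta'|<1$, this forces $|\zeta'-\theta'|<1/2$. Thus $x'\in U$.

(b) The gradients tend to zero, so (9) gives $f(x^k)\to0$. Hence $z_k\to0$, $\zeta_k\to\infty$ and $\theta_k\to\infty$. Since $\theta_{k+1}-\theta_k\to0$, the cluster set is the whole circle. □

Let $g_0$ and $d_0$ be the round metric and distance on $\mathbb S^N\subset\mathbb R^{N+1}$. Take orthonormal vectors $\bar x,e$ and a subspace $V$ orthogonal to both, of dimension $k\in\{1,2\}$. Let $P$ be the orthogonal projection onto $V$. Given $\tau\in\,]0,1[$ and $y,Y>0$, define $r_0,r_1\in\,]0,\pi[$ by $\cot r_0=-Y$ and $\cot r_1=y$. Put

$$a_0=\cos r_0\,\bar x+\sin r_0\,e,$$

$$\Gamma=\big\{\cos r_1\,\bar x+\sin r_1\big(-\tau e+\sqrt{1-\tau^2}\,\omega\big):\ \omega\in V,\ \|\omega\|=1\big\}.$$

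Thus $\Gamma$ is a pair of points or a circle, with Euclidean center $c=\cos r_1\,\bar x-\tau\sin r_1\,e$. With $da$ the uniform probability measure on $\Gamma$, let

$$F(x)=\frac1{1+\tau}\Big(\tau\,d_0(x,a_0)+\int_\Gamma d_0(x,a)\,da\Big).$$

By the equality case of (2), $\bar x$ is a critical point of $F$. The eigenvalues of $(1+\tau)\operatorname{Hess}F(\bar x)$ on $V$, on $e$, and on the remaining directions are, respectively,

$$y\Big(1-\frac{1-\tau^2}{k}\Big)-\tau Y,\qquad y(1-\tau^2),\qquad y-\tau Y . \tag{10}$$

**Proposition 4.2** *There is a compact neighborhood $O$ of $\bar x$, disjoint from $\pm a_0$ and $\pm\Gamma$, with the following property. For every smooth $\psi$ supported in $O$ with sufficiently small $C^3$ norm, there is a smooth metric $g$ on $\mathbb S^N$ such that $\|g-g_0\|_{C^2}\le\mathrm{const}\cdot\|\psi\|_{C^3}$ and*

$$d_g(\cdot,a_0)=d_0(\cdot,a_0)+\psi,\qquad d_g(\cdot,a)=d_0(\cdot,a)\quad\text{for all }a\in\Gamma .$$

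*Proof* Let $c^\perp$ be a unit vector in $\operatorname{span}(\bar x,e)$ orthogonal to $c$. It is orthogonal to $\Gamma$, and $\langle\bar x,c^\perp\rangle\ne0$. The quadratic form

$$Q(X)=(1-\|c\|^2)\langle X,c\rangle^2-\|c\|^4\|PX\|^2$$

vanishes on $\Gamma$. For $x$ near $\bar x$, define a quadratic form on $T_x\mathbb S^N$ by

$$K_x(X)=Q\Big(X-\frac{\langle X,c^\perp\rangle}{\langle x,c^\perp\rangle}\,x\Big).$$

Write $\nabla$ for the round gradient. For $a\in\Gamma$, the vector $X=\nabla d_0(\cdot,a)(x)$ is a linear combination of $a$ and $x$. The argument of $Q$ is then a multiple of $a$, so $K_x(X)=0$. For $x=\bar x$ and $X=e$, the argument is a nonzero multiple of $c$, so $K_{\bar x}(e)>0$. Choose $O$ so small that it avoids $\pm a_0$ and $\pm\Gamma$, and $K(\nabla d_0(\cdot,a_0))>0$ on $O$.

Put $q=d_0(\cdot,a_0)+\psi$. Identify covectors with vectors through $g_0$, and define the dual metric of $g$ by

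$$g^*(X,X)=\|X\|^2+\frac{1-\|\nabla q\|^2}{K(\nabla q)}\,K(X)$$

on $O$, with $g=g_0$ elsewhere. For small $\psi$ this is a smooth metric satisfying the stated $C^2$ bound. By construction, $q$ and all the functions $d_0(\cdot,a)$, $a\in\Gamma$, have $g$-gradient of norm one away from their two poles.

In particular $q$ is $1$-Lipschitz for $g$, so $q\le d_g(\cdot,a_0)$. Along the flow of $-\operatorname{grad}_gq$, which has unit speed, $q$ decreases at unit rate. Each flow line therefore reaches a pole in finite time. That pole is $a_0$, since $-a_0$ is repelling, and the time taken from $x$ is $q(x)$. Hence $q=d_g(\cdot,a_0)$. The same argument applies to each $a\in\Gamma$. □

**Remark 4.1** Let $\rho'<\rho<\pi/2$ and $0<\varepsilon<1/2$. If $g$ is close enough to $g_0$ in $C^2$, multiplying $g$ by its maximal sectional curvature puts the curvature in $[1-\varepsilon,1]$. This multiplies all distances by a constant close to $1$. The new ball $B(o,\rho)$ contains the closed round ball $\bar B(o,\rho')$, and it is admissible by Klingenberg's theorem.

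We now choose the extremal parameters. Let $N\ge3$ and $k=2$, and put

$$\tau=S_*^{-1/2},\qquad \ell=T-A_*,\qquad y=\frac{\ell\tau}2,\qquad Y=\frac{\ell(1+\tau^2)}4. \tag{11}$$

Numerically, $\tau\approx0.3626$, $y\approx0.6590$ and $Y\approx1.0282$. Let $o=\cos\rho_*\,(A_*\bar x+S_*e)$, which is a unit vector by (6).

**Proposition 4.3** *With the parameters (11), the following statements hold:*

(a) *the point $a_0$ and all points of $\Gamma$ are at round distance $\rho_*$ from $o$;*

(b) *$\operatorname{Hess}F(\bar x)$ is positive semidefinite with kernel $V$;*

(c) *$\bar x$ is a global minimizer of $F$.*

*Proof* (a) Use the identity (7) with $(A,S)=(A_*,S_*)$, so that $\kappa=3$ and $\beta=\ell\tau^2$. Its left-hand side vanishes at the point $(-\tau,y)$, because $3y-\ell\tau=y$ and $2y\tau=\beta$. It vanishes at $(1,-Y)$, because $\ell-3Y=Y-\beta$. The numbers $A_*y-S_*\tau\approx1.20$ and $S_*-A_*Y\approx1.43$ are positive, so they equal $1/\sin r_1$ and $1/\sin r_0$. This says that $\langle o,a\rangle=\cos\rho_*$ on $\Gamma\cup\{a_0\}$.

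(b) We have $2\tau Y=y(1+\tau^2)$. The values in (10) are therefore $0$, $y(1-\tau^2)$ and $y(1-\tau^2)/2$.

(c) Let $B_*$ be the round ball $B(o,\rho_*)$. Let $\Sigma=\mathbb S^N\cap V^\perp$ be the fixed set of the rotations of $V$. We first show that $F$ has a minimizer in $\Sigma$.

Let $\nu$ be a probability measure that is invariant under these rotations and has a smooth density with compact support in $B_*$. The function $F_\nu=\int d_0(\cdot,a)\,d\nu(a)$ is smooth, being a spherical convolution. Its first two derivatives may be taken under the integral, because $\cot r$ is integrable on $\mathbb S^N$. By (2), (3) and Proposition 3.1, its Hessian has positive trace on every two-plane at each critical point in $\bar B_*$.

The negative gradient of $F_\nu$ points strictly inward on $\partial B_*$. A point outside $\bar B_*$ can be separated from $\bar B_*$ by a hyperplane through the origin, and reflection in that hyperplane decreases $F_\nu$. So all minimizers lie in $B_*$.

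Suppose that none lies in $\Sigma$. For a regular value $\lambda$ slightly above the minimum, the set $C=\{F_\nu\le\lambda\}$ lies in $B_*\setminus\Sigma$. It contains a rotation orbit, which $P$ maps onto a circle around the origin in $V\setminus\{0\}$. Hence $H_1(C)\ne0$.

Make the critical points in $B_*\setminus C$ nondegenerate by a $C^2$-small perturbation supported near them. All resulting critical points have index at most one. By Morse theory [16], applied to the negative gradient flow, which preserves $\bar B_*$, this ball is obtained up to homotopy from $C$ by attaching cells of dimension at most one. So $H_1(C)$ injects into $H_1(\bar B_*)=0$, a contradiction.

Thus every such $F_\nu$ has a minimizer in $\Sigma$. By (a), the measure defining $F$ is a weak limit of such measures $\nu$, and then $F_\nu\to F$ uniformly. Hence $F$ also has a minimizer in $\Sigma$.

It remains to minimize over $\Sigma$. Let $\xi,\bar\xi,\xi_0$ be the distances from $c/\|c\|$ to $x,\bar x,a_0$. We have $\bar\xi=\arctan(\tau/y)<0.6$ and $r_0<2.4$, so $\bar x$ lies on the minimal arc from $c/\|c\|$ to $a_0$. For $x\in\Sigma$,

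$$(1+\tau)F(x)\ge\phi(\xi):=\tau|\xi_0-\xi|+\arccos(\|c\|\cos\xi),$$

with equality on that arc. The function $\phi$ is convex on $[0,\pi/2]$ with $\phi'(\bar\xi)=0$, concave on $[\pi/2,\xi_0]$, and increasing on $[\xi_0,\pi]$. Its minimum is therefore attained at $\bar\xi$ or at $\xi_0$. Finally,

$$\phi(\bar\xi)=\tau r_0+r_1<0.37\cdot2.4+1<2,$$

whereas $\phi(\xi_0)>2$, because $\cos\phi(\xi_0)=\cos r_0\cos r_1-\tau\sin r_0\sin r_1\approx-0.606$. □

**Theorem 4.1** *Let $N\ge3$, $\rho_*<\rho<\pi/2$ and $\varepsilon>0$. There are a $C^\infty$ metric on $\mathbb S^N$ with curvature in $[1-\varepsilon,1]$, an admissible ball $B$ of radius $\rho$, and finitely many non-collinear weighted data points in $B$ such that:*

(a) *the set of $L^1$ centers of mass is a smoothly embedded closed two-dimensional disc $\mathbb D\subset B$ that contains no data point;*

(b) *for either stepsize rule, there is a nonempty open set of starting points satisfying (1) from which SDM stays in $B$, has $f_1(x^k)\to\min f_1$, and has cluster set $\partial\mathbb D$.*

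*In the fixed rule, $L$ may be any Lipschitz constant of $\operatorname{grad}f_1$ on a neighborhood of $\mathbb D$.*

*Proof* Use the parameters (11), and take a chart (4) for $F$ inside $O$. By Proposition 4.3, $v\in\mathbb R^2$ and $h_0\ge0$. So $h_0$ has no cubic term, and $h_0=O(|v|^4)$.

Fix a smooth $\chi_0:\mathbb R^N\to[0,1]$ with compact support that equals $1$ on the unit ball. Put $\chi=\chi_0((v,z)/\delta)$ and

$$G=F+\chi\cdot\big(\sigma h(2v/\delta)-\sigma-h_0(v)\big).$$

We have $\|\chi h_0\|_{C^3}=O(\delta)$. Choosing first $\delta$ and then $\sigma>0$ small makes $G-F$ arbitrarily small in $C^3$. In the chart,

$$G-F(\bar x)=(1-\chi)h_0+|z|^2+\sigma\chi\,h(2v/\delta)-\sigma\chi\ge-\sigma,$$

with equality exactly on $\mathbb D=\{|v|\le\delta/2,\ z=0\}$. Outside the support of $\chi$, we have $G=F\ge F(\bar x)$.

Next, replace the integral in $F$ by the average over $n\ge3$ equally spaced points $a_1,\dots,a_n\in\Gamma$, and call the result $F_n$. Then $F_n\to F$ uniformly on $\mathbb S^N$ and in $C^3(O)$. Take a smooth $\chi_1$ with values in $[0,1]$, supported in $O$ and equal to $1$ on the support of $\chi$. Set

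$$f=F_n+\chi_1(F-F_n)+(G-F).$$

On the support of $\chi$ we have $f=G$. Elsewhere $f>F(\bar x)-\sigma$ when $n$ is large. So the set of minimizers of $f$ is $\mathbb D$.

The difference $f-F_n$ is supported in $O$ and arbitrarily small in $C^3$. Apply Proposition 4.2 with $\psi=(1+\tau)(f-F_n)/\tau$. In the resulting metric, $f$ is the function $f_1$ of the data $a_0,\dots,a_n$, with weights proportional to $\tau,1/n,\dots,1/n$.

Rescale the metric as in Remark 4.1. By Proposition 4.3(a), the data lie in $B=B(o,\rho)$. So does $\mathbb D$ for small $\delta$, since $d_0(o,\bar x)<\rho_*$. Any three points of $\Gamma$ still satisfy strict triangle inequalities, so the data do not lie on a geodesic segment in $B$. This proves (a).

After a linear change of $v$ and $z$, the function $f_1$ has the form required in Proposition 4.1 near $\mathbb D$. Take a compact neighborhood $C\subset B$ of $\mathbb D$ on which (1) holds. For the fixed rule, take $C$ so small that the steps from $C$ stay where $L$ is valid; this is possible because the gradient vanishes on $\mathbb D$. Remark 2.1 supplies a constant $b$, and Proposition 4.1 supplies the open set $U\subset C$. This proves (b). □

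The same construction gives two further limitations.

**Proposition 4.4** *The following occur for suitable $C^\infty$ metrics on $\mathbb S^N$ of curvature at most $1$:*

(a) *for $N\ge2$ and $\pi/4<\rho<\pi/2$, there are three non-collinear data points in an admissible ball of radius $\rho$ such that $f_1$ fails the Kurdyka–Łojasiewicz property at a point of the ball other than the data;*

(b) *for $N\ge3$ and $1<p<2$, there are five data points in some admissible ball such that SDM for $f_p$, with either rule, has a nonconvergent run inside the ball.*

*Proof* (a) Take $k=1$, $y=\tau^{-1/2}$ and $Y=\tau^{1/2}$, so that $F=f_1$ for the three points $\{a_0\}\cup\Gamma$. By (10), the Hessian at $\bar x$ is positive semidefinite with kernel $V$. As $\tau\to0$, we have $r_1\to0$ and $r_0\to\pi/2$. For small $\tau$, the data and $\bar x$ thus lie in a round ball of radius less than $\rho$.

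The third derivative of $F$ along a curve through $\bar x$ with velocity in the kernel depends only on that velocity. It vanishes by the symmetry $I-2P$. Hence $h_0=O(|v|^4)$ in (4). As in the preceding proof, a $C^3$-small perturbation replaces $h_0$ near $0$ by $\sigma e^{-1/v^2}\sin^2(1/v)$. Proposition 4.2 and Remark 4.1 realize this perturbation by a metric. Critical points with larger values then accumulate at $\bar x$.

(b) Take $k=2$, any $\tau\in\,]0,1[$, and $r_1$ so small that $\mu:=(p-1)/r_1<y=\cot r_1$. Define $Y$ by

$$2\tau Y=y(1+\tau^2)+\mu(1-\tau^2).$$

Then $\tau Y<y$. Choose $s\in\,]0,\pi/2[$ with $Y<\tan s<y/\tau$. The points $\bar x$, $a_0$ and the circle $\Gamma$ lie in the open hemisphere centered at $\cos s\,\bar x+\sin s\,e$.

Let $a_1,\dots,a_4$ form a square in $\Gamma$, and choose weights with $w_0r_0^{p-1}=4\tau w_ir_1^{p-1}$ for $i=1,\dots,4$. Then $\bar x$ is a critical point of $f_p$. By the equality case of (8), the Hessian there is positive semidefinite with kernel $V$. The symmetry $I-2P$ again gives $h_0=O(|v|^4)$.

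A $C^3$-small perturbation $\Psi$ of $f_p$ therefore inserts the model of Proposition 4.1. It is realized by Proposition 4.2 with

$$\psi=\big(d_0^p(\cdot,a_0)+p\Psi/w_0\big)^{1/p}-d_0(\cdot,a_0).$$

Remarks 2.1 and 4.1 and Proposition 4.1 complete the proof. □

**Remark 4.2** Unlike Theorem 4.1, Proposition 4.4 does not assert that the points involved are global minimizers, or that their values lie below $\min_i f_p(a_i)$.

## 5 Conclusions

For smooth metrics of curvature at most $1$ in dimension $N\ge3$, the number $\rho_*=\arctan\sqrt{46+13\sqrt{13}}$ is the largest radius of an admissible ball for which every run of SDM for $f_1$ that satisfies (1) and stays in the ball must converge. Under a curvature bound $\Delta>0$, scaling turns it into $\rho_*/\sqrt\Delta$.

For $N\ge2$, descent sequences for $f_p$ converge inside all admissible balls exactly when $N=2$ or $p\ge2$. For $1<p<2$ and $N\ge3$, the corresponding threshold lies in $[\rho_*,\pi/2[$, and we have not determined its value.

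## References

1. Grove, K., Karcher, H.: How to conjugate $C^1$-close group actions. Math. Z. **132**, 11–20 (1973)
2. Bento, G.C., Bitar, S.D.B., Cruz Neto, J.X., Oliveira, P.R., Souza, J.C.O.: Computing Riemannian center of mass on Hadamard manifolds. J. Optim. Theory Appl. **183**, 977–992 (2019)
3. Afsari, B.: Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. Proc. Am. Math. Soc. **139**, 655–673 (2011)
4. Yang, L.: Riemannian median and its estimation. LMS J. Comput. Math. **13**, 461–479 (2010)
5. Afsari, B., Tron, R., Vidal, R.: On the convergence of gradient descent for finding the Riemannian center of mass. SIAM J. Control Optim. **51**, 2230–2260 (2013)
6. Wang, J., Wang, X., Li, C., Yao, J.-C.: Convergence analysis of gradient algorithms on Riemannian manifolds without curvature constraints and application to Riemannian mass. SIAM J. Optim. **31**, 172–199 (2021). arXiv:1910.02280
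7. Łojasiewicz, S.: Une propriété topologique des sous-ensembles analytiques réels. In: Les Équations aux Dérivées Partielles, pp. 87–89. CNRS, Paris (1963)
8. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
9. Curry, H.B.: The method of steepest descent for non-linear minimization problems. Q. Appl. Math. **2**, 258–261 (1944)
10. Palis, J., de Melo, W.: Geometric Theory of Dynamical Systems. Springer, New York (1982)
11. Hale, J.K., Raugel, G.: Convergence in gradient-like systems with applications to PDE. Z. Angew. Math. Phys. **43**, 63–124 (1992)
12. Haraux, A., Jendoubi, M.A.: The Convergence Problem for Dissipative Autonomous Systems. Springer, Cham (2015)
13. Eltzner, B., Huckemann, S.F.: A smeary central limit theorem for manifolds with application to high-dimensional spheres. Ann. Stat. **47**, 3360–3381 (2019)
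14. Cheeger, J., Ebin, D.G.: Comparison Theorems in Riemannian Geometry. North-Holland, Amsterdam (1975)
15. Hörmander, L.: The Analysis of Linear Partial Differential Operators III. Springer, Berlin (1985)
16. Milnor, J.: Morse Theory. Princeton University Press, Princeton (1963)
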